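# A DICHOTOMY FOR INFERENCE FROM FAMILIES OF UNDIRECTED GRAPHS ON OVERLAPPING VERTEX SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Several undirected graphs on overlapping sets of variables are given, each read as a list of independencies. We ask whether a further independency, whose variables lie in one of the graphs, follows from them. The problem is classified by the pattern in which the vertex sets may overlap. If their intersections form a tree, it is solved in polynomial time in three senses: for the graphoid axioms, for strictly positive distributions with finite ranges of any size, and for regular Gaussian vectors of any dimension. For every other pattern it is NP-hard in the first two senses and undecidable in the third. Two graphs always fall in the easy case. Three graphs, on $A$, $B$ and $A\cup B$, already fall in the hard one.

## 1. Introduction

Let $G_1,\dots,G_k$ be undirected graphs with vertex sets $V_1,\dots,V_k$, and let $N=\bigcup V_i$. A triple $(x,z,y)$ of disjoint subsets of $N$ says that $x$ is independent of $y$ given $z$. Juxtaposition denotes union, and triples with $x$ or $y$ empty count as true.

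The graph $G_i$ *represents* $(x,z,y)$ if $xyz\subseteq V_i$ and $z$ separates $x$ from $y$ in $G_i$. Let $\Sigma$ be the set of all represented triples.

A *graphoid* is a set of triples closed under the following axioms.

- **Symmetry:** $(x,z,y)\to(y,z,x)$
- **Decomposition:** $(x,z,yw)\to(x,z,y)$
- **Weak union:** $(x,z,yw)\to(x,zw,y)$
- **Intersection:** $(x,zy,w)\ \&\ (x,zw,y)\to(x,z,yw)$
- **Contraction:** $(x,zy,w)\ \&\ (x,z,y)\to(x,z,yw)$

Given a triple $t$ whose variables lie in some $V_i$, we consider three senses in which $t$ may follow from $\Sigma$.

**(g)** $t$ belongs to every graphoid containing $\Sigma$.

**(p)** $t$ holds in every strictly positive distribution satisfying $\Sigma$. The variables have finite ranges of any size.

**(n)** $t$ holds in every nonsingular normal distribution satisfying $\Sigma$. Each variable is a random vector of any finite dimension.

In [Paz, 1987], closure under the first four axioms is computed by working down $\mathbf{cl}(W)$, the closure of $W=\{V_1,\dots,V_k\}$ under intersection. That problem is polynomial whenever $\mathbf{cl}(W)$ is small, and the extension to contraction is left open.

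We show that, with contraction, tractability is governed by the shape of $\mathbf{cl}(W)$. All three problems are polynomial when $\mathbf{cl}(W)$ is a tree. Every overlap pattern that permits another shape makes (g) and (p) NP-hard and (n) undecidable. The precise statement is Theorem 11. Earlier work is discussed in Section 10.

## 2. Some Definitions and Known Facts

The *type* of a variable $v$ is $\{i: v\in V_i\}$. A *pattern* is a set $\mathcal P$ of nonempty subsets of $\{1,\dots,k\}$. A family of graphs *fits* $\mathcal P$ if the type of every variable belongs to $\mathcal P$. Thus a pattern lists the cells of the Venn diagram that may be occupied.

A pattern is *laminar* if any two of its members are disjoint or nested. A family of graphs is laminar if its set of types is.

For a pair $e=uv\subseteq R$, write $[e|R]$ for the triple $(u,R-uv,v)$. A set is *local* if it is contained in some $V_i$.

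In a directed acyclic graph (DAG), $pa(j)$ is the set of parents of $j$, and $fa(j)=pa(j)\cup\{j\}$. A set is *ancestral* if it contains the parents of its members, and $An(S)$ is the least ancestral set containing $S$. A *sink* of a set is a member with no child in the set.

Remarks:

- A family is laminar iff $\mathbf{cl}(W)$ is a tree, meaning that none of its members contains two incomparable members. Indeed, each condition fails exactly when some $V_i$ contains variables $u,v$ such that one vertex set contains $u$ but not $v$, and another contains $v$ but not $u$.
- Locality of $t$ is no restriction for (g) and (p). If the set $S$ of variables of a nontrivial triple is not local, take $\pm1$ variables with probabilities proportional to $1+\frac12\prod_{v\in S}\xi_v$. They satisfy $\Sigma$ and violate the triple. For (n), locality is an assumption.

We use three known facts.

**F1** [Pearl & Paz, 1986; Paz, 1987]. A graphoid that contains $[e|R]$ for every nonedge $e$ of a graph on $R$ contains every triple represented by that graph.

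**F2** [Verma & Pearl, 1988]. Order the vertices of a DAG so that parents precede children. Suppose a graphoid says that each vertex is independent of its other predecessors given its parents. Then it contains all d-separation triples of the DAG. These include $(j,pa(j),R-fa(j))$ for a sink $j$ of an ancestral set $R$, and $(P-Q,P\cap Q,Q-P)$ for ancestral sets $P,Q$.

**F3.** The independencies of a distribution as in (p) or (n) form a graphoid. If the density factorizes over the cliques of a graph, they include all triples represented by that graph.

The axioms also give
$$\text{if } [uj|R], \text{ then } [uv|R]\iff[uv|R-j]. \tag{1}$$
Under the hypothesis, each side yields $(u,R-uvj,vj)$, by intersection and by contraction respectively. That triple yields both sides.

## 3. The Pruned DAG and its Construction

In Sections 3–6 the family is laminar. Number the variables so that larger types come first. Two variables in a common $V_i$ have nested types. Therefore:
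$$\text{if } u<v \text{ lie in a common } V_i, \text{ then every } V_l \text{ containing } v \text{ contains } u. \tag{2}$$

Let $D$ be a DAG whose arrows respect the numbering. For a pair $e$ put
$$F(e)=\{j: e\subseteq fa(j)\}.$$
This set consists of the common children of the pair, together with its larger end if the pair is joined by an arrow. The *trace* of $e$ on a set $R$ is $R\cap F(e)$. Put
$$T(e)=\{\emptyset\}\cup\{V_i\cap F(e): e \text{ is a nonedge of } G_i\}.$$

Construct $D$ as follows.

1. Draw $u\to v$ whenever $u<v$ lie in a common $V_i$.
2. While some arrow $u\to v$ has $\{v\}\in T(uv)$, delete it and recompute $F$ and $T$.

This takes polynomial time. By (2), every $V_i$ is ancestral at every stage.

**Lemma 1.** Let $I$ be a graphoid containing $\Sigma$. The following hold at every stage.

(a) $I$ contains the d-separation triples of the restriction of $D$ to each $V_i$.

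(b) If $e$ has the same trace on two local ancestral sets $R,R'\supseteq e$, then $[e|R]\in I$ iff $[e|R']\in I$.

(c) If the trace of $e$ on a local ancestral set $R\supseteq e$ is in $T(e)$, then $[e|R]\in I$.

**Proof:** We first derive (b) and (c) from (a).

For (b), pass through $R\cap R'$, so that we may assume $R'\subsetneq R$. The largest element $j$ of $R-R'$ is a sink of $R$ and is not in $F(e)$. Some end $u$ of $e$ is therefore not a parent of $j$, and (a) gives $[uj|R]$. Remove $j$ by (1) and repeat.

For (c), a trace $V_i\cap F(e)$ coming from a nonedge of $G_i$ is handled by (b) with $R'=V_i$. If the trace is empty, take $R'=An(e)$. The larger end of $e$ is a sink of $R'$ and the smaller end is not its parent, so (a) gives $[e|R']$.

Statement (a) is trivial after step 1, since $D$ is then complete on each $V_i$. Suppose that $u\to v$ is about to be deleted and that $v\in V_i$. Let $R=\{l\in V_i:l\le v\}$. The trace of $uv$ on $R$ is $\{v\}$, so (c) gives $[uv|R]$. Apply intersection to this triple and $(v,pa(v),R-fa(v))$. The result is that $v$ is independent of its other predecessors in $V_i$ given $pa(v)-u$. By F2, (a) holds after the deletion. □

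From now on $D$ is the final DAG. For an ancestral set $R$, define two graphs on $R$.

- In $M_g(R)$, a pair $e$ is a nonedge iff its trace on $R$ belongs to $T(e)$.
- In $M_p(R)$, a pair $e$ is a nonedge iff its trace on $R$ is in the real linear span of $T(e)$. Here sets are identified with their indicator vectors.

Both graphs can be computed in polynomial time, and $M_p(V_i)\subseteq M_g(V_i)\subseteq G_i$.

## 4. The Graphoid Closure of a Laminar Family

**Theorem 2.** For a laminar family, a local triple $(x,z,y)$ follows in sense (g) iff $z$ separates $x$ from $y$ in $M_g(An(xyz))$.

**Proof:** Sufficiency follows from Lemma 1(c) and F1. For necessity, let $I$ be the set of all triples, local or not, that pass the test. We show that $I$ is a graphoid containing $\Sigma$. Write $M$ for $M_g$.

Symmetry, weak union and intersection each involve a single ancestral set, and they hold for separation in a graph.

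Let $j$ be a sink of an ancestral set $R$. Every parent $u$ of $j$ is adjacent to $j$ in $M(R)$, because the trace of $uj$ is $\{j\}$ and step 2 has ended. A pair in $R-j$ that is not contained in $pa(j)$ has the same trace on $R$ and on $R-j$. Hence every edge of $M(R-j)$ is an edge of $M(R)$ or can be routed through $j$.

It follows that a separation in $M(R)$ persists in $M(R')$, for every ancestral $R'\subseteq R$ containing its variables. This proves decomposition. Taking $R=V_i$, it also proves $\Sigma\subseteq I$.

For contraction, let $(x,zy,w)$ and $(x,z,y)$ belong to $I$. Put $R=An(xyzw)$ and $R'=An(xyz)$.

We claim that if $u\to j$ and $j\in R-R'$, then $u$ is joined to $j$ in $M(R)$ by a walk whose vertices after $u$ lie in $R-R'$. Use downward induction on $j$. If $uj$ is a nonedge, its trace is not $\{j\}$, so $u$ and $j$ have a common child $l\in R$. This child is outside $R'$, and the claim applies to $u\to l$ and $j\to l$.

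Every vertex of $R-R'$ has a directed path to $w$ inside $R-R'$, and $zy\subseteq R'$. Let $C$ be the set of vertices reachable from $x$ in $M(R)$ while avoiding $zy$. Since $C$ misses $w$, the claim shows that $C\subseteq R'$ and that no vertex of $C$ has a child in $R-R'$. So for a pair meeting $C$, the trace on $R$ lies in $R'$. Every edge of $M(R)$ meeting $C$ is therefore an edge of $M(R')$.

Now suppose a path in $M(R)$ leads from $x$ to $yw$ and avoids $z$. Stop it at its first vertex in $yw$. That vertex is in $y$, and all earlier ones are in $C$. The path thus lies in $M(R')$, contradicting $(x,z,y)\in I$. □

## 5. The Probabilistic Closure of a Laminar Family

**Lemma 3.** For each pair $e$ there are real weights $c^e_j$, $j\in F(e)$, such that a subset of $F(e)$ has total weight zero iff it lies in the span of $T(e)$. If $e$ is an arrow $u\to v$, one can take $c^e_v=1$.

**Proof:** Take a generic vector orthogonal to $T(e)$. To normalize it, we need that $\{v\}$ is outside the span.

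By (2), a nonempty member of $T(e)$ is determined by its largest element. In a linear combination of distinct members, the greatest of these largest elements therefore does not cancel. Since $v$ is the least element of $F(e)$, a combination equal to $\{v\}$ would force $\{v\}\in T(e)$. Step 2 excludes this. □

**Theorem 4.** For a laminar family and a local triple $t=(x,z,y)$, the following are equivalent:

1. $t$ follows in sense (p).
2. $t$ follows in sense (n).
3. $z$ separates $x$ from $y$ in $M_p(An(xyz))$.

**Proof:** Write $X_v$ for the variables, $\xi_v$ for their values, $p_R$ for marginal densities, and $k_j$ for the conditional density of $X_j$ given its parents.

Let a distribution of either kind satisfy $\Sigma$. By Lemma 1(a), $p_R=\prod_{j\in R}k_j$ for every local ancestral $R$. Let $\Delta_e$ be the mixed second difference in the two variables of $e$. The triple $[e|R]$ holds iff
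$$\Delta_e\log p_R=\sum_{j\in R\cap F(e)}\Delta_e\log k_j$$
vanishes identically. The right side is linear in the trace and vanishes on $T(e)$. With F1, this shows that 3 implies 1 and 2.

Now suppose that 3 fails. Put $S=xyz$ and $R=An(S)$. There is a chordless path $a=u_0,u_1,\dots,u_m=b$ in $M_p(R)$, with $a\in x$, $b\in y$ and interior outside $S$. We build counterexamples in three steps.

Call a distribution $\prod_j k_j$ *balanced* if there are functions $\theta_e$, not depending on $j$, such that
$$\log k_j=\sum_{e\subseteq fa(j)}c^e_j\,\theta_e(\xi_e)+\text{terms in one variable}.$$
By Lemma 3, its marginal on any ancestral set factorizes over the graph $M_p$ of that set. A balanced distribution therefore satisfies $\Sigma$.

*Step 1: a base distribution.* We construct a balanced distribution in which no $\theta_e$ is a sum of functions of one variable.

Define the $X_j$ in order. Each is a tuple of components that are independent given the parents. In the discrete case the components are:

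- A fair bit.
- For each parent $u$, a noisy copy of $X_u$. It equals $X_u$ with probability $\frac12$ and is uniform otherwise.
- For each pair $e=uv\subseteq pa(j)$, a component $\eta$ with conditional probability $P(\xi_u,\eta)Q(\eta,\xi_v)/(PQ)(\xi_u,\xi_v)$.

Here $P,Q$ are positive matrices whose product is the entrywise exponential $E=\exp(-c_j^e\theta_e)$. To obtain them, add a small positive constant to every entry of the identity matrix to get $Q$, and put $P=EQ^{-1}$.

For a parent $u$, let $\theta_{uj}$ be the sum of the terms of $\log k_j$ involving both $\xi_u$ and $\xi_j$. The noisy copy makes it non-additive. For any other $u<j$, let $\theta_{uj}$ be any non-additive function.

In the normal case each $\theta_e$ is a nonzero bilinear form, defined in the same way. The components are a standard normal scalar, the copies $X_u+\text{noise}$, and the vectors $LX_u+X_v+\text{noise}$. All noises are standard normal, and $L$ is chosen so that $-\xi_v^{\mathsf T}L\xi_u=c^e_j\theta_e$.

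*Step 2: probes.* Let $q\in R-S$. Let $g$ map the range of $X_q$ to itself, linearly in the normal case. A *probe* at $q$ consists of new variables $X'_j$, $j>q$, generated by the kernels $k_j$ from the following inputs:

- $X'_l$ for $l>q$;
- $g(X_q)$ for $q$;
- fixed constants for $l<q$, equal to zero in the normal case.

Append $X_j'$ to the variable $j$. If the larger end of $e$ exceeds $q$, this adds $c_j^e$ times one and the same function to $\log k_j$, for every $j\in F(e)$. All other added terms involve at most one variable. So the distribution stays balanced, however many probes are added.

There is a directed path from $q$ to $S$. The probe variables located in $S$ thus contain an iterated noisy copy of $g(X_q)$. We use this to confine $X_q$ to any prescribed nonempty set $\Omega_q$, which in the normal case is a subspace.

In the discrete case, let $g$ take one value on $\Omega_q$ and another off it. The two values give different laws to the probe variables in $S$, so some outcome is more likely under the first. Take $r$ conditionally independent probes and condition each on that outcome. As $r\to\infty$, the effect on the base variables tends to conditioning on $X_q\in\Omega_q$.

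In the normal case, let $g$ be the orthogonal projection with kernel $\Omega_q$, and condition on the outcome zero. Each probe adds to the precision of $X_q$ a positive semidefinite matrix with kernel $\Omega_q$. In the limit the density is restricted to $\Omega_q$.

Suppose $t$ held in all these enlarged distributions. By weak union, the base variables $X_a,X_b$ would be independent given $X_{S-ab}$ and the probe variables in $S$. In the limit, they would be independent in the base distribution given $X_{S-ab}$ and the restrictions $X_q\in\Omega_q$.

*Step 3: choice of the restrictions.* Off the path, let $\Omega_q$ be a single point. What remains is a Markov chain along the path. Its edge potentials are $\Psi_h=\exp(\gamma_h\theta_{u_{h-1}u_h})$, with every $\gamma_h\neq0$.

In the discrete case each $\Psi_h$ is a positive matrix of rank at least two. Let $\Omega_{u_0}$ index two non-proportional rows of $\Psi_1$. Given $\Omega_{u_{h-1}}$, partition the range of $X_{u_h}$ in two ways:

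- by proportionality of the columns of $\Psi_h$, restricted to those two rows;
- by proportionality of the rows of $\Psi_{h+1}$.

Both partitions have at least two classes, so some two values are separated by both. Let them form $\Omega_{u_h}$. For $h=m$, use the first partition only. The joint law of $X_a,X_b$ on $\Omega_a\times\Omega_b$ is now a product of nonsingular $2\times2$ matrices, so $X_a$ and $X_b$ are dependent.

In the normal case choose vectors $\zeta_h$ with $\theta_{u_{h-1}u_h}(\zeta_{h-1},\zeta_h)\ne0$ for all $h$. Restrict each interior variable to the line through $\zeta_h$. If $m=1$, the dependence is immediate. Otherwise the interior precision matrix is tridiagonal with nonzero off-diagonal entries, so its inverse has a nonzero corner entry. Integrating out the interior leaves a nonzero multiple of
$$\theta_{u_0u_1}(\xi_a,\zeta_1)\,\theta_{u_{m-1}u_m}(\zeta_{m-1},\xi_b)$$
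in the log density. Again $X_a$ and $X_b$ are dependent. □

## 6. An Example and a Sixth Axiom

Let $V_1=\{1,2\}$, $V_2=\{1,2,3\}$ and $V_3=\{1,2,3,4\}$. Let $12$ be a nonedge of all three graphs and $34$ a nonedge of $G_3$, with no other nonedges.

The arrows $1\to2$ and $3\to4$ are deleted. Then $F(12)=\{3,4\}$ and $T(12)=\{\emptyset,\{3\},\{3,4\}\}$. The trace on $\{1,2,4\}$ is $\{4\}$, which is in the span of $T(12)$ but is not a member of it. So $(1,4,2)$ follows in senses (p) and (n), but not in sense (g).

This is an instance of a known rule (see [Spohn, 1994]):
$$(u,z,v)\ \&\ (u,zx,v)\ \&\ (u,zxy,v)\ \&\ (x,zuv,y)\ \to\ (u,zy,v). \tag{3}$$
It is sound for (p) and (n). The last premise gives $p_{zuvxy}\,p_{zuv}=p_{zuvx}\,p_{zuvy}$, to which one applies $\Delta_{uv}\log$.

**Corollary 5.** For laminar families and local triples, the graphoid axioms together with (3) are complete for (p) and (n).

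**Proof:** Let $e$ be a nonedge of $M_p(R)$, where $R\subseteq V_i$ is ancestral. By Theorem 4 and F1 it suffices to derive $[e|R]$. By Lemma 1(c) we may assume that the trace is nonempty. Write it as a combination of distinct nonempty members of $T(e)$.

By (2), a member not contained in $V_i$ has its largest element outside $V_i$. The greatest such element would not cancel. So all the members used lie in $V_i$, and by (2) they are initial segments $T_1\subset\dots\subset T_r$ of $V_i\cap F(e)$. The trace is a union of some of the differences $T_h-T_{h-1}$, where $T_0=\emptyset$.

Let $P_h=\{l\in V_i:l\le\max T_h\}$. We derive $[e|R\cap P_h]$ by induction on $h$. The case $h=1$ is Lemma 1(c). If $R$ misses $T_h-T_{h-1}$, use Lemma 1(b).

Otherwise put $P=P_{h-1}$ and $Q=R\cap P_h$. We have $[e|P\cap Q]$ by induction, and $[e|P]$ and $[e|P\cup Q]$ by Lemma 1(c). Lemma 1(a) gives $(P-Q,P\cap Q,Q-P)$. Rule (3) now gives $[e|Q]$.

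Finally, $e$ has the same trace on $R$ and on $R\cap P_r$. □

## 7. Three Graphs: NP-Hardness

In this section and the next, $A$ and $B$ are disjoint. The family consists of $G_A$ on $A$, $G_B$ on $B$, and $G$ on $A\cup B$.

**Lemma 6.** Let $H$ be a graph on $B$. Let $p$ be a distribution of $\pm1$ variables on $B$ in which any two disjoint sets with no $H$-edge between them are independent. If $p$ is close enough to uniform, then it is the marginal of a strictly positive distribution with one additional finite variable $s_f$ for each edge $f$ of $H$, such that:

1. the $s_f$ are mutually independent;
2. given the $s_f$, the variables of $B$ are independent, and each depends only on the $s_f$ of its incident edges.

**Proof:** Define the cumulants $\kappa$ of $p$ by
$$\mathbb E\prod_{v\in U}X_v=\sum_{\pi}\prod_{C\in\pi}\kappa(C),$$
where $\pi$ ranges over the partitions of $U$. A cumulant vanishes if its variables split into two independent groups. So $\kappa(C)=0$ unless $C$ is connected in $H$.

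Let $r$ be one more than the number of nonempty connected sets, and put $\mu_C=r^{|C|}\kappa(C)$. If $p$ is close enough to uniform, then $|\mu_C|\le1$ for all $C$.

For each connected $C$, choose a rooted spanning tree and put a new fair sign on each of its edges. Let $s_f$ be the tuple of all signs placed on $f$. For $v\in C$, let $Z_{v,C}$ be the product of this tree's signs at $v$. At the root, multiply also by a private sign of mean $\mu_C$.

The product of the $Z_{v,C}$ over all of $C$ has mean $\mu_C$. Over a nonempty proper subset it has mean zero, since some tree edge has exactly one end in the subset.

Each $v$ now privately picks one of $r$ labels uniformly: a connected set, or a blank. If it picks a set $C$ containing $v$, it outputs $Z_{v,C}$. Otherwise it outputs a private fair sign. The blank label makes the distribution strictly positive.

The product of the outputs over $U$ has mean $r^{-|U|}\sum_\pi\prod_{C\in\pi}\mu_C$, summed over the partitions of $U$ into connected sets. These are the moments of $p$, and they determine $p$. □

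**Theorem 7.** Problems (g) and (p) are NP-hard for three graphs on $A$, $B$ and $A\cup B$.

**Proof:** Let $\varphi$ be a conjunction of $m$ clauses with three literals each. Let $B$ consist of $a$, $b$ and a vertex $y_{ih}$ for the $h$-th literal of the $i$-th clause. Call $\{y_{i1},y_{i2},y_{i3}\}$ a *leg*.

Define an auxiliary graph $H$ on $B$. Each leg is a triangle. The vertex $a$ is joined to the positive literals and $b$ to the negative ones. Complementary literals are joined to each other.

Let $A=\{s_f: f\text{ an edge of }H\}$. The three graphs are as follows.

- $G_A$ has no edges.
- In $G$, the set $A$ is a clique and $s_f$ is joined to the two ends of $f$. There are no other edges.
- $G_B$ consists of the paths $y_{i1}-y_{i2}-y_{i3}$ and a clique on $Q=\{a,b,y_{13},\dots,y_{m3}\}$.

The query is $t=(a,\{y_{11},\dots,y_{m1}\},b)$.

*If $\varphi$ is satisfiable, then $t$ follows in sense (g), and hence in sense (p).*

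Choose a true literal in each clause. Let $x$ consist of $a$ and the chosen positive literals, and let $w$ consist of $b$ and the chosen negative ones. No edge of $H$ joins $x$ to $w$, so their neighborhoods $A_x,A_w$ in $G$ are disjoint.

The graph $G_A$ gives $(A_w,\emptyset,A_x)$, and $G$ gives $(A_w,A_x,x)$. Contraction, decomposition and symmetry give $(x,\emptyset,A_w)$. The graph $G$ also gives $(x,A_w,w)$, and so $(x,\emptyset,w)$ follows.

Suppose the literal chosen in leg $i$ is not $y_{i1}$, and say it lies in $x$. Then $G_B$ gives $(w,x,y_{i1})$, so contraction allows us to add $y_{i1}$ to $x$. Do this for every such leg, on the appropriate side. Decomposition and weak union then give $t$.

*If $\varphi$ is unsatisfiable, then $t$ does not follow in sense (p), and hence not in sense (g).*

For small $\varepsilon>0$, give $\pm1$ variables on $B$ the distribution
$$p=2^{-|B|}\Big(1+\varepsilon\prod_{v\in Q}\xi_v\Big)\prod_{i=1}^m(1+\varepsilon\xi_{i1}\xi_{i2})(1+\varepsilon\xi_{i2}\xi_{i3}).$$
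It factorizes over the cliques of $G_B$. Its marginal on the variables of $t$ is proportional to $1+\varepsilon^{2m+1}\prod_v\xi_v$, so it violates $t$.

Let $x,w\subseteq B$ be disjoint and nonempty, with no $H$-edge between them. Suppose $xw$ contained $a$, $b$ and a vertex of each leg. By unsatisfiability it would contain two complementary literals, and it would be connected in $H$. So $xw$ misses $a$, $b$ or a whole leg.

Summing out what it misses removes the factor on $Q$. The remaining legs, and whichever of $a,b$ remain, are then mutually independent. No leg meets both $x$ and $w$, so $x$ and $w$ are independent.

Lemma 6 now extends $p$ to a strictly positive distribution on $A\cup B$. Its properties 1 and 2 give the triples of $G_A$ and $G$. □

The derivation above does not use intersection. The same reduction therefore applies to the semigraphoid axioms, and to discrete distributions with zeros allowed.

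## 8. Three Graphs: Undecidability

Let $G$ be bipartite with sides $A$ and $B$. Call the nonedges of $G_A$ and $G_B$ the *constrained pairs*.

A *solution* assigns a nonzero Euclidean space to each vertex and a matrix $K_{uv}=K_{vu}^{\mathsf T}$ to each edge of $G$, such that
$$\sum_w K_{uw}K_{wv}=0\quad\text{for every constrained pair } uv. \tag{4}$$
The sum is over the common neighbors of $u$ and $v$.

**Lemma 8.** Every nonsingular normal distribution satisfying the three graphs has, after an invertible linear change of each variable, precision matrix $I+K$ for a solution $K$. Conversely, if $K$ is a solution and $\lambda>0$ is small, then $I+\lambda K$ is the precision matrix of such a distribution.

**Proof:** Normalize the diagonal blocks of the precision matrix to identities. The graph $G$ says that the blocks at its nonedges vanish. The marginal on $A$ then has precision $I-K_{AB}K_{BA}$, so $G_A$ says exactly (4) for the pairs in $A$. The same holds for $B$. The converse follows because (4) is homogeneous. □

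For a walk in $G$, write $\langle v_0v_1\cdots v_l\rangle=K_{v_0v_1}\cdots K_{v_{l-1}v_l}$. Write $\sim$ for equality up to sign. If a constrained pair $uv$ has exactly two common neighbors $w,w'$, then replacing $uwv$ by $uw'v$ in a walk changes only the sign of its matrix. We call this a *flip*.

We use the following theorem.

**F4** [Gurevich & Lewis, 1984]. Consider finite sets of word equations over an alphabet containing letters $s$ and $0$, where the equations include $a0=0a=0$ for every letter $a$. No algorithm separates the following two cases.

I. The equations imply $s=0$ in every semigroup.

II. The equations hold, with $s\ne0$, in some finite semigroup.

By naming subwords and identifying equated letters, we may assume that every equation has the form $ab=c$.

**Lemma 9.** From such equations one can construct a bipartite graph, a set of constrained pairs, and a cycle $v_0v_1\cdots v_{11}v_0$ with the following properties. In case I, the matrix $Y$ of the cycle is nilpotent in every solution. In case II, there is a solution in which $Y$ fixes a nonzero vector.

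**Proof:** *Relations of length two.* Add two letters $h,r$. Replace each equation $ab=c$ by the relation $ab=ch$. Add the relation $ah=ha$ for every letter $a\neq h$.

In case I, pad all words in a derivation of $0$ from $s$ with $h$'s, up to a common length $l$. This shows that the relations transform $sh^{l-1}$ into $0h^{l-1}$. Since $h$ commutes with every letter, they transform $(rshh)^l$ into a word containing $0$.

In case II, take the subsemigroup generated by the letters and adjoin an identity. Let the letters act by right multiplication on the vector space whose basis is the set of nonzero elements, with $0$ read as the zero vector. This gives matrices $M_a$ satisfying the equations, with $M_0=0$ and $M_s\neq0$. Let $M_h=I$, and let $M_r$ be the pseudoinverse of $M_s$. All relations hold, and $M_rM_sM_hM_h$ is a nonzero projection.

We now build the graph. Along the way we list the matrices for case II, in which every vertex carries this same space.

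Vertices have levels modulo 12, and edges join consecutive levels. Each edge is written in the direction of increasing level. Every constrained pair is two levels apart, so its common neighbors lie on the level between. There are base vertices $o_i$ at level $3i$, for $i$ modulo 4.

*Wires.* For each letter $a$ and each $i$, take a long path, called a wire. Its vertices are alternately *$p$-vertices*, at level $3i+1$, and *$q$-vertices*, at level $3i+2$, beginning with a $p$-vertex. Its edges are alternately *positive* and *negative*.

Join $o_i$ to all its $p$-vertices, and join all its $q$-vertices to $o_{i+1}$. Constrain $o_iq$ for each interior $q$-vertex, and $po_{i+1}$ for each interior $p$-vertex.

For an edge $pq$ of the wire, call $o_i\,p\,q\,o_{i+1}$ a *strand* for $a$. By flips, all strands of one wire have the same matrix up to sign.

For the letter $0$, also constrain $po_{i+1}$ for the first vertex $p$ of the wire. This pair has only one common neighbor, so all strands for $0$ have matrix zero.

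In case II, give positive edges the matrix $M_a$, negative edges $-M_a$, and edges at base vertices $I$. The wire constraints then hold.

*Junctions.* Fix a relation $ab=cd$ and an index $i$. Write $o,o',o''$ for $o_i,o_{i+1},o_{i+2}$. Choose strands
$$o\,p_1q_1\,o',\qquad o'\,p_2q_2\,o'',\qquad o\,p_3q_3\,o',\qquad o'\,p_4q_4\,o''$$
for $a,b,c,d$ respectively. The third is negative and the others are positive. Make the wires long enough that no wire vertex is chosen twice in the whole construction.

Add new vertices $f,m,m',g$ and the following edges, listed with their matrices for case II.

| Edges | Matrices |
|---|---|
| $q_1m,\ q_3m',\ p_1f,\ gq_2$ | $I$ |
| $mp_2,\ m'p_4,\ p_3f,\ gq_4$ | $-I$ |
| $fm,\ mg,\ fm',\ m'g$ | $-M_a,\ M_b,\ -M_c,\ -M_d$ respectively |

Constrain the following nine pairs. Each has exactly the two common neighbors shown.

| Pair | $q_1p_2$ | $p_1m$ | $mq_2$ | $fg$ | $of$ | $go''$ | $p_3m'$ | $m'q_4$ | $q_3p_4$ |
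|---|---|---|---|---|---|---|---|---|---|
| Common neighbors | $o',m$ | $q_1,f$ | $p_2,g$ | $m,m'$ | $p_1,p_3$ | $q_2,q_4$ | $f,q_3$ | $g,p_4$ | $m',o'$ |

No new vertex is adjacent to a base vertex, so the wire constraints are unchanged. In any solution, the nine flips, performed from left to right, give
$$\langle o\,p_1q_1\,o'\,p_2q_2\,o''\rangle\sim\langle o\,p_3q_3\,o'\,p_4q_4\,o''\rangle .$$
With the listed matrices, the constraint on $fg$ reads $-M_aM_b+M_cM_d=0$, which is true. The other eight constraints hold identically.

*The cycle.* Starting from $o_0$, follow positive strands for $r,s,h,h$.

In any solution, a word read from $o_0$ has a matrix that is defined up to sign. The junctions show that the relations preserve this matrix up to sign. In case I we therefore get $Y^l=0$. In case II the listed matrices form a solution with $Y=M_rM_s$. □

It remains to turn nilpotency, whose exponent is unbounded, into a single independency.

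**Theorem 10.** Problem (n) is undecidable for three graphs on $A$, $B$ and $A\cup B$, even when the third graph is bipartite with sides $A$ and $B$.

**Proof:** Extend the graph of Lemma 9 by vertices $\alpha_i,\gamma_i$, with $i$ modulo 12, and by two vertices $\beta_0,\beta_1$, whose index is read modulo 2. Add the edges
$$v_i\alpha_i,\quad v_i\gamma_i,\quad \alpha_i\beta_i,\quad \gamma_i\beta_i,\quad \alpha_i\gamma_{i+1},\quad \beta_0\beta_1 .$$
The graph stays bipartite, with $\beta_i$ on the side of $v_i$ and $\alpha_i,\gamma_i$ on the other side. Each new vertex has at most one old neighbor, so the old constraints are unchanged. Add the following constraints.

| Pair | $\alpha_i\beta_{i+1}$ | $v_i\gamma_{i+1}$ | $v_i\beta_i$ | $\beta_0\gamma_1$ |
|---|---|---|---|---|
| Common neighbors | $\beta_i,\gamma_{i+1}$ | $\alpha_i,v_{i+1}$ | $\gamma_i,\alpha_i$ | $\alpha_0,\beta_1$ |

The query is $t=[v_0\beta_1\,|\,N-\alpha_0\beta_0]$.

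Consider a distribution with precision matrix $I+K$, as in Lemma 8. Positive definiteness gives $\|K_{\alpha_0\beta_0}\|<1$. After $\alpha_0$ and $\beta_0$ are integrated out, the precision block at $v_0\beta_1$ is the convergent series
$$\sum_{j\ge0}\langle v_0\alpha_0\beta_0\,(\alpha_0\beta_0)^j\,\beta_1\rangle . \tag{5}$$
The triple $t$ holds iff (5) vanishes.

*Case I.* Three flips give
$$\langle v_i\alpha_i\beta_i\beta_{i+1}\rangle\sim\langle v_i\alpha_i\gamma_{i+1}\beta_{i+1}\rangle\sim\langle v_iv_{i+1}\gamma_{i+1}\beta_{i+1}\rangle\sim\langle v_iv_{i+1}\alpha_{i+1}\beta_{i+1}\rangle .$$
Thus one crossing of the edge $\beta_0\beta_1$ can be exchanged for one step along the cycle. Put $U=\langle v_0\alpha_0\beta_0\rangle$ and $E=K_{\beta_0\beta_1}$. Repeating the exchange $12l$ times gives
$$U(EE^{\mathsf T})^{6l}\sim Y^lU,$$
which is zero for large $l$. Every positive power of $EE^{\mathsf T}$ has the same range as $E$. Hence $UE=0$.

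Two further flips give
$$\langle\beta_0\alpha_0\beta_0\beta_1\rangle\sim\langle\beta_0\alpha_0\gamma_1\beta_1\rangle\sim\langle\beta_0\beta_1\gamma_1\beta_1\rangle .$$
The $j$-th term of (5) is therefore $\pm UE\,\langle\beta_1\gamma_1\beta_1\rangle^j=0$. So $t$ follows in sense (n).

*Case II.* Take the solution of Lemma 9 and a vector $\zeta_0\neq0$ fixed by $Y$. Define $\zeta_i=-K_{v_iv_{i+1}}\zeta_{i+1}$ backwards around the cycle. This is consistent because the cycle has even length.

Give the new vertices dimension one, and put
$$K_{v_i\alpha_i}=\zeta_i,\qquad K_{v_i\gamma_i}=-\zeta_i,\qquad K_{\alpha_i\gamma_{i+1}}=-1 .$$
Give the other new edges the value 1. The four new kinds of constraint hold by substitution.

For the precision matrix $I+\lambda K$, the series (5) equals $\lambda^3\zeta_0+O(\lambda^5)$. So $t$ fails for small $\lambda>0$.

An algorithm for (n) would thus separate cases I and II, contradicting F4. □

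## 9. A Complete Classification of Patterns

**Theorem 11.** Let $\mathcal P$ be a pattern. Consider families of graphs that fit $\mathcal P$, and triples whose variables lie in one of the graphs.

1. If $\mathcal P$ is laminar, then (g), (p) and (n) are decidable in polynomial time, uniformly in $\mathcal P$. Problems (p) and (n) have the same answer, and the graphoid axioms with rule (3) are complete for both.
2. If $\mathcal P$ is not laminar, then (g) and (p) are NP-hard and (n) is undecidable.

**Proof:** Part 1 follows from Theorems 2 and 4 and Corollary 5.

For part 2, take types $\sigma,\tau\in\mathcal P$ that meet and are not nested. Choose $i\in\sigma\cap\tau$, $j\in\sigma-\tau$ and $l\in\tau-\sigma$. Given three graphs on $A$, $B$ and $A\cup B$, assign type $\sigma$ to the variables of $A$ and type $\tau$ to those of $B$. Then $V_i=A\cup B$, $V_j=A$ and $V_l=B$.

Put the three given graphs on these sets, and put complete graphs on all the others. This family fits $\mathcal P$ and has the same set $\Sigma$. Apply Theorems 7 and 10. □

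**Corollary 12.** For a given pattern, problem (n) has a sound and complete proof system with a recursively enumerable set of theorems iff the pattern is laminar.

**Proof:** The laminar case is Theorem 11. For fixed dimensions, the existence of a normal counterexample is a first-order statement about the reals, and so is decidable. The invalid inferences are therefore recursively enumerable. If the valid ones were too, (n) would be decidable. □

## 10. Some Remarks

1. Every family of two graphs is laminar. Theorem 2 thus gives a polynomial membership test for the two-graph closure considered in Section 11 of [Paz, 1987], by a method different from the one proposed there. For the three graphs of Theorem 7, $\mathbf{cl}(W)$ has only four members. The polynomial bound of that report therefore does not survive contraction unless P = NP.

2. The easy half of the classification builds on familiar ideas. The graphs $M_g$ and $M_p$ modify the moral graph of [Lauritzen et al., 1990]. The closest predecessor of Theorem 2 is [Paz, Geva & Studený, 2000], which represents the graphoid closure of a sequence of graphs, each a subgraph of the next. Probabilistic completeness was established for one undirected graph in [Geiger & Pearl, 1993], for a DAG in [Geiger, Verma & Pearl, 1990], and for a chain graph in [Studený & Bouckaert, 1998]. Linear relations among logarithms of marginals were used for inference in [Tanaka et al., 2015].

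3. Implication among arbitrary triples is undecidable for discrete distributions with zeros allowed [Li, 2023; Kühne & Yashfe, 2022]. Those results do not restrict the number of variable sets or the way they overlap. Lemma 6 is an explicit construction in the spirit of [Evans, 2018], who analyzes hidden-variable models near the uniform distribution.

4. Unbounded dimension is essential in Theorem 10. For scalar normal variables, implication is decidable by real algebra; see [Boege, 2022], and [Drton et al., 2024] for a DAG with one added triple. We make no completeness or hardness claim for scalar normal variables or for binary variables.

## 11. Problems for Further Study

1. For non-laminar patterns we have proved only NP-hardness of (g). Listing the closure gives an exponential-time upper bound. What is the exact complexity for three graphs?

2. Is (p) decidable for three graphs on $A$, $B$ and $A\cup B$? Section 8 relies on the linear form of (4), and we have no discrete substitute for it.

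3. Classify the patterns for binary variables and for scalar normal variables.
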